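# Minimax Dose Finding and the Limits of Value Maximization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Chen, Zeng, and Kosorok (2016; CZK) showed that an individualized dose rule can be learned by maximizing a kernel estimate of its value, a method known as outcome weighted learning (OWL). In their discussion, Luedtke and van der Laan (2016; LvdL) showed that plug-in rules converge much faster when the dose–response curves are concave near their peaks. Given enough smoothness in both the dose and the covariates, the plug-in regret is nearly $n^{-1}$ if the curvature is bounded away from zero. It is nearly

$$n^{-(4\beta+3)/(4\beta+6)}$$

if curvature below $t$ has probability $O(t^\beta)$. LvdL left two questions open. Can methods that directly maximize the value be as fast? And what criterion should a cross-validated selector of dose rules optimize?

Later bounds for kernel value maximization remain slower than $n^{-1/2}$. See Kallus and Zhou (2018) and Ai, Fang, and Xie (2024), the latter of whom obtain $n^{-s/(2s+1)}$ for VC classes and $s$-smooth curves. Demirer et al. (2019) obtain root-$n$ regret when the dependence on dose has a known form. Luedtke and Chambaz (2017) give faster rates for empirical risk minimization at a fixed distribution. On the plug-in side, Wang, Blanchet, and Glynn (2026) obtain the exponent $\min\{1,(1+\beta)/2\}$, given a regression estimate that is uniformly root-$n$ accurate together with its slope.

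In this paper we answer both questions, without assuming that the outcome regression is smooth in the covariates. Our results are as follows.

- **Section 2:** When the curvature is bounded away from zero, OWL attains the rate $n^{-(2s-2)/(2s+1)}$, which is nearly $n^{-1}$ for large $s$. We also bound its regret for every $\beta$.
- **Section 3:** We determine the minimax regret for finite libraries of rules and for Hölder classes of rules. It is attained by comparing rules two at a time, with bandwidths that depend on the pair.
- **Section 4:** The rate of OWL is the best attainable by any criterion. For $1<\beta<\infty$ it is polynomially slower than the minimax rate. In this range, no value estimator and no loss function yields a rate-optimal selector.

We observe $n$ independent copies of $O=(X,A,Y)\sim P_0$, with $A,Y\in[0,1]$, and write $P_n$ for the empirical measure. The dose density $p_0(a\mid x)$ is known and bounded away from zero. Let $m_0(a,x)\equiv\mathbb E[Y\mid A=a,X=x]$. A rule is a measurable $f:\mathcal X\to[0,1]$, with value $\mathcal V(f)\equiv\mathbb E\,m_0(f(X),X)$. Let $f_{\rm opt}(x)$ maximize $m_0(\cdot,x)$, and let $\mathcal R(f)\equiv\mathcal V(f_{\rm opt})-\mathcal V(f)$. A *library* $\mathcal F$ is a finite set of rules. In cross-validation, its members are fitted on a training sample and our observations form the validation sample. Constants $c,C$ depend only on the fixed parameters in our assumptions.

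## 2. Fast Rates for OWL

**The model.** Fix $s>2$, $L>0$, $\tau>0$, and $\beta\in(0,\infty]$. Let

$$\kappa(x)\equiv\inf_{a\ne f_{\rm opt}(x)}\frac{m_0(f_{\rm opt}(x),x)-m_0(a,x)}{\{a-f_{\rm opt}(x)\}^2}.$$

The model $\mathcal P$ is defined by two conditions.

**(S)** For each $x$, the derivatives of $m_0(\cdot,x)$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$. The last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**(C)** $P_0\{\kappa(X)<t\}\le(t/\tau)^\beta$ for $0<t<\tau$. For $\beta=\infty$, this means that $\kappa(X)\ge\tau$ almost surely.

This form of the curvature condition is used by Wang, Blanchet, and Glynn (2026). When the optimal dose is unique, it follows from the hypotheses of either theorem of LvdL. Indeed, a second derivative at most $-t$ near an interior peak and a gap of $\epsilon$ elsewhere give $\kappa(x)\ge\min(t/2,\epsilon)$. We return to uniqueness in Section 5.

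**The estimator.** Let $K$ be a Lipschitz function on $\mathbb R$, supported in $[0,1/3]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<s$. To handle the ends of the dose range, let $\zeta(b)\equiv\min\{1,(2-3b)_+\}$. For $h\in(0,1]$, define

$$K_h(a,b)\equiv\frac{\zeta(b)}hK\Big(\frac{a-b}h\Big)+\frac{1-\zeta(b)}hK\Big(\frac{b-a}h\Big),\qquad \Gamma_h(f)\equiv\frac{Y\,K_h(A,f(X))}{p_0(A\mid X)}.$$

OWL maximizes $P_n\Gamma_h(f)$ over $\mathcal F$. We say that an estimator has *remainder* $r$ if, for every $\eta>0$ and $P_0\in\mathcal P$,

$$\mathbb E\,\mathcal R(\hat f_n)\le(1+\eta)\min_{f\in\mathcal F}\mathcal R(f)+C_\eta\, r.\tag{1}$$

This is the usual form of a cross-validation oracle inequality (van der Vaart, Dudoit, and van der Laan 2006). Define

$$\gamma_{\rm owl}\equiv\begin{cases}\dfrac{s+(s-2)\beta}{2s+1+(s-2)\beta},&\beta\le1,\\[3mm]\dfrac{2s-2}{2s+1+(2s-4)/(1+\beta)},&\beta\ge1.\end{cases}$$

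**Theorem 1 [Rate of OWL].** *Let $\beta\neq1$, and let $\mathcal F$ have at most $M$ members, where $2\le M\le2^n$. Put $r=(n^{-1}\log_2M)^{\gamma_{\rm owl}}$. Then OWL with $h=r^{1/\{s+(s-2)\min(\beta,1)\}}$ has remainder $r$.*

For $\beta=\infty$ the exponent is $(2s-2)/(2s+1)$, so fast rates are not specific to plug-in rules. This is also the exponent of the squared error in locating the peak of a single curve (Müller 1985).

## 3. Minimax Dose Rules

**Intuition on why one bandwidth is not enough.** The following sketch is made precise in Section 6. Consider two competitors to $f_{\rm opt}$. The first misses the optimal dose by a small amount $\Delta$ for most patients. Its regret is of order $\Delta^2$, while the kernel bias of the comparison can be $h^{s-1}\Delta$. Rejecting it requires a small bandwidth.

The second competitor misses by a larger amount, but only for a rare group with nearly flat curves. Few observations come from that group, so rejecting it calls for a large bandwidth. A procedure that sees both rules in a comparison can tell which situation it faces.

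**Stratified comparisons.** The idea is to group the patients by the dyadic size of $|f(X)-g(X)|$, and to use in each group the bandwidth suited to that group's sample size. To cover infinite classes as well, we combine this with successive approximations of $f$ and $g$.

Let $\mathcal G$ be a class of rules. Suppose that, for each $\epsilon\in(0,1]$, it contains a supremum-norm $\epsilon$-net of log-cardinality at most $H\epsilon^{-\nu}$, where $1\le H\le n$ and $\nu\ge0$. Define

$$\gamma_\nu\equiv\min\left\{\frac{2s-2}{2s+1+(s-1)\nu},\ \frac{s+(s-2)\beta}{2s+1+(s-2)\beta+\nu}\right\},\qquad r\equiv(H/n)^{\gamma_\nu},\tag{2}$$

where the second entry is read as $1$ if $\beta=\infty$. For $j\ge0$, let $\epsilon_j=2^{-j}$ and $H_j=H\max(\epsilon_j,\sqrt r)^{-\nu}$.

- If $\nu=0$, then $\mathcal G$ is finite. Take $\mathcal F=\mathcal G$ and $f_j=f$ for all $j$.
- If $\nu>0$, take $\mathcal F$ to be the $\sqrt r$-net. For $f\in\mathcal F$, let $f_j$ be a nearest member of the $\epsilon_j$-net when $\epsilon_j>\sqrt r$, and let $f_j=f$ otherwise.

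For $f,g\in\mathcal F$, let $T_j\equiv\{x:|f_j(x)-g_j(x)|>6\epsilon_j\}$. Then

$$\{|f-g|>8\epsilon_j\}\subseteq T_j\subseteq\{|f-g|>4\epsilon_j\}.\tag{3}$$

Thus $T_0$ is empty and the $T_j$ increase to $\{f\neq g\}$. Define the contrast

$$\psi(T,u,u')\equiv\mathbb E\big[I_T(X)\{m_0(u(X),X)-m_0(u'(X),X)\}\big].$$

By dominated convergence, $\psi(T_j,g_j,f_j)\to\mathcal V(g)-\mathcal V(f)$. Telescoping gives

$$\mathcal V(g)-\mathcal V(f)=\sum_{j\ge1}\big\{\psi(T_j\setminus T_{j-1},g_j,f_j)+\psi(T_{j-1},g_j,g_{j-1})-\psi(T_{j-1},f_j,f_{j-1})\big\}.\tag{4}$$

For a contrast $\psi(T,u,u')$ in the $j$th summand, let $n_T$ be the number of $X_i$ in $T$. Estimate the contrast by zero if $n_T\le H_j$, and otherwise by

$$P_n\big[I_T\{\Gamma_h(u)-\Gamma_h(u')\}\big],\qquad h=(H_j/n_T)^{1/(2s+1)}.$$

Only finitely many of these estimates are nonzero. Substituting them in (4) defines $\hat D(g,f)$, and we select

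$$\hat f_n\in\operatorname*{argmin}_{f\in\mathcal F}\ \max_{g\in\mathcal F}\hat D(g,f).\tag{5}$$

Selection by pairwise tests goes back to Le Cam and Birgé (see Birgé 2006), and (4) resembles the adaptive chaining of Ossiander (1987).

**Theorem 2 [Rate of stratified comparisons].** *If the two entries of the minimum in (2) differ, then (5) has remainder $(H/n)^{\gamma_\nu}$. If $\nu=0$ and only (S) is assumed, the same estimator satisfies*

$$\mathbb E\,\mathcal R(\hat f_n)\le\min_{f\in\mathcal F}\mathcal R(f)+C(H/n)^{s/(2s+1)}\log(2n/H).$$

For $\nu=0$, the procedure uses none of $\beta$, $\tau$, or $L$. It also keeps the robustness that LvdL valued in OWL: it approaches the best rule in a misspecified library even if (C) fails.

Condition (C) for one value of $\beta$ implies (C) for all smaller values. Hence, in the boundary cases excluded from Theorems 1 and 2, every smaller exponent is attainable.

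In all lower bounds, doses are uniformly randomized and $\tau\le\tau_0$, where $\tau_0>0$ depends only on $s$ and $L$. The distributions used in Theorems 3 and 4 have concave curves with interior peaks.

**Theorem 3 [Lower bound for all estimators].** *Consider either of the following settings.*

*(i) $\mathcal X=[0,1]$, $2\le M\le2^n$, $H=\log_2M$, $\nu=0$, and $\mathcal G$ is a suitably chosen library of at most $M$ rules.*

*(ii) $\mathcal X=[0,1]^d$, $\mathcal G$ consists of the rules with $\alpha$-Hölder norm at most one, $\nu=d/\alpha$, and $H$ is a constant.*

*Then every estimator, whether or not it takes values in $\mathcal G$, satisfies*

$$\sup_{P_0\in\mathcal P:\ f_{\rm opt}\in\mathcal G}\mathbb E\,\mathcal R(\hat f_n)\ge c(H/n)^{\gamma_\nu}.$$

The Hölder class satisfies our entropy condition with $\nu=d/\alpha$ (van der Vaart and Wellner 1996, Theorem 2.7.1). If $f_{\rm opt}\in\mathcal G$ takes values in $(0,1)$, Taylor's theorem gives $\min_{\mathcal F}\mathcal R\le Lr/2$. Thus $\gamma_{d/\alpha}$ is the minimax exponent for a Hölder optimal rule with interior doses. For comparison, the exponent of CZK, who make no curvature assumption, is $1/(4+3d/\alpha)$. When $\beta=\infty$, Theorem 1 applied to the same net shows that OWL is also minimax.

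For finite $\beta$, one has

$$\gamma_0<\frac{1+\beta}{2+\beta}<\frac{4\beta+3}{4\beta+6}.$$

The second rate of LvdL therefore cannot be obtained from smoothness in the dose and a small class of rules alone, even if the class has two members.

## 4. The Best Rate for Any Criterion

A *criterion* is a strict total ordering of all rules, determined measurably by the sample and possibly by independent randomization. It may depend on $n$, $M$, and the parameters of the model, but not on the library. It selects the highest-ranked member of the library.

Any estimate of $\mathcal V(f)$ computed from $f$ and the sample defines a criterion, once ties are broken in a fixed order. This includes kernel, doubly robust, targeted, and regression-based estimates, with or without penalties, and with tuning parameters chosen separately for each $f$.

**Theorem 4 [Lower bound for all criteria and all losses].** *Let $1<\beta<\infty$ and $\mathcal X=[0,1]$.*

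*(a) Let $2\le M\le2^n$. For every criterion, there are a library $\mathcal F$ of at most $M$ rules and a $P_0\in\mathcal P$ with $f_{\rm opt}\in\mathcal F$ such that the selected rule satisfies*

$$\mathbb E\,\mathcal R(\hat f_n)\ge c\,(n^{-1}\log_2M)^{\gamma_{\rm owl}}.$$

*(b) For every large $n$, there is a library $\mathcal F$ of at most $2n^{20}$ rules with the following property. Let $\ell$ be any real measurable function, which may be designed with knowledge of $\mathcal F$. Let $\hat f_n$ minimize $P_n\ell(f(X),O)$ over $\mathcal F$, with ties broken uniformly at random. Then $\mathbb E\,\mathcal R(\hat f_n)\ge cn^{-\gamma_{\rm owl}}$ for some $P_0\in\mathcal P$ with $f_{\rm opt}\in\mathcal F$.*

If $\beta\le1$ or $\beta=\infty$, then $\gamma_{\rm owl}=\gamma_0$. If $1<\beta<\infty$, then

$$\gamma_{\rm owl}<\gamma_0.$$

This is immediate for the first entry in (2). For the second entry, the difference has the sign of $(s-2)(3\beta+1)(\beta-1)$. Theorems 1, 3, and 4 thus identify $\gamma_{\rm owl}$ as the best exponent of a criterion for every $\beta$.

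For example, take $s=7$ and $\beta=9$. The best criterion chooses between two rules with worst-case regret of order $n^{-3/4}$, while stratified comparison attains $n^{-4/5}$. On the library in (b), every loss gives at best $n^{-3/4}$, while stratified comparison attains $(\log n/n)^{4/5}$. Particular minimum contrast estimators have long been known to be suboptimal over large classes (Birgé and Massart 1993). Here the class has polynomial size and the conclusion holds for every loss.

**Intuition on the lower bound.** We combine the two competitors from Section 3 in one rule. Many small dose changes and a few large ones are arranged in a cycle. After an undetectable perturbation of the rare group, the optimal rule and its competitor have the same distribution given the data. Only their joint pattern reveals which is better.

Equal marginal distributions do not by themselves defeat an ordering, since an ordering can get all but one edge of a long cycle right. We therefore add a small amount of mass that cuts the cycle into triangles, on each of which the two doses are nearly independent. Orderings are defeated in a related way in the gap instances of Guruswami, Manokaran, and Raghavendra (2008).

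## 5. Discussion

The answer to the first question of LvdL depends on the curvature. Value maximization is fast and minimax when the curvature is bounded below. It has the minimax exponent when flat curves are common. In between, it loses a power of $n$. For their second question, a higher-order OWL objective is the best possible criterion, but an optimal selector must look at candidates jointly.

LvdL allow several optimal doses, whereas (C) does not. Some restriction is necessary. Let $\varphi$ be a smooth bump supported in $[-1/8,1/8]$, with a unique nondegenerate maximum at zero. Give each of $N\gg n^2$ equally likely covariate cells the curve

$$1/2+c\{\varphi(a-1/4)+\varphi(a-3/4\pm\Delta)\},$$

with independent fair signs. Compare this with the model in which the first peak is shifted instead. The sign-averaged curves differ by $O(\Delta^2)$, so the two cannot be reliably distinguished when $\Delta^2$ is a small multiple of $n^{-1/2}$. Choosing between the constant rules $1/4$ and $3/4$ then costs regret of order $n^{-1/2}$.

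Our procedures use the smoothness $s$ and the dose density, and we have not addressed computation over large nets. We have not determined the logarithmic factors in the boundary cases. The libraries in Theorem 4 are irregular functions of the covariate. That theorem concerns selection from a library, and does not cover maximizing a criterion over its convex hull, although Theorem 3 does.

## 6. Proofs

Write $\theta\equiv\beta/(1+\beta)$, with $\theta=1$ if $\beta=\infty$. For a pair of rules, write $\rho\equiv\mathcal R(f)+\mathcal R(g)$. We use Bernstein's inequality in the following form. If $n$ independent variables are bounded by $b$ and have average second moment at most $v$, then their mean is within $C(\sqrt{vu/n}+bu/n)$ of its expectation with probability at least $1-2e^{-u}$.

We begin with three lemmas for the upper bounds.

**Lemma 1.** *Assume (S). Let $Z=\Gamma_h(g)-\Gamma_h(f)$ and $w=\min\{|f(X)-g(X)|/h,1\}$. Then*

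$$\big|\mathbb E[Z\mid X]-m_0(g(X),X)+m_0(f(X),X)\big|\le Ch^sw,\qquad \mathbb E[Z^2\mid X]\le Cw^2/h,\qquad|Z|\le Cw/h.$$

*Proof.* Fix $x$ and write $m=m_0(\cdot,x)$. The kernel $K_h(\cdot,b)$ is supported in $[0,1]$. Its bias is $\zeta(b)e_+(b)+\{1-\zeta(b)\}e_-(b)$, where

$$e_\pm(b)=\int K(u)\{m(b\pm hu)-m(b)\}\,du$$

on $[0,2/3]$ and $[1/3,1]$, respectively. Taylor expansions of $m$ and $m'$ give $|e_\pm|\le Ch^s$ and $|e_\pm'|\le Ch^{s-1}$. The bias is therefore bounded by $Ch^s$ and is $Ch^{s-1}$-Lipschitz in $b$, which proves the first claim.

The kernel is bounded by $C/h$, is $Ch^{-2}$-Lipschitz in $b$, and has support of length at most $h$ in $a$. This proves the other two claims. $\square$

**Lemma 2.** *Under (C), $P_0\{|f-g|>\epsilon\}\le C(\rho/\epsilon^2)^\theta$ for all $\epsilon>0$. With $w$ as in Lemma 1, $\mathbb Ew^2\le C(\rho/h^2)^\theta$. If $\beta\ne1$, then also $\mathbb Ew\le C(\rho/h^2)^{\min(\theta,1/2)}$.*

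*Proof.* The definition of $\kappa$ gives $\mathbb E[\kappa(f-g)^2]\le2\rho$. Hence

$$P_0\{|f-g|>\epsilon\}\le P_0\{\kappa<t\}+2\rho/(t\epsilon^2).$$

We may assume that $0<\rho<\epsilon^2$, and then take $t=\tau(\rho/\epsilon^2)^{1-\theta}$. The moment bounds follow by integrating $P_0\{w>u\}\le\min\{1,C\rho^\theta(hu)^{-2\theta}\}$ over $u\in(0,1)$, with weight $2u$ for the second moment. The one exception is $\mathbb Ew^2$ when $\theta=1$, where we use $\mathbb E(f-g)^2\le2\rho/\tau$ directly. $\square$

**Lemma 3.** *Let $\hat f_n$ satisfy (5) for some $\hat D$, and let $\mathrm{err}(f,g)=|\hat D(g,f)-\mathcal V(g)+\mathcal V(f)|$. If $\mathrm{err}(f,g)\le\eta\rho+B$ for all pairs, with $0\le\eta<1$, then*

$$(1-\eta)\mathcal R(\hat f_n)\le(1+3\eta)\min_{\mathcal F}\mathcal R+2B.$$

*In particular, (1) holds if $\mathrm{err}(f,g)\le\Xi\,r\max(1,\rho/r)^{4/5}$ for all pairs, where $\mathbb E\,\Xi^5\le C$.*

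*Proof.* Let $f^\circ$ minimize $\mathcal R$ over $\mathcal F$. Then

$$(1-\eta)\mathcal R(\hat f_n)-(1+\eta)\mathcal R(f^\circ)-B\le\hat D(f^\circ,\hat f_n)\le\max_g\hat D(g,f^\circ)\le2\eta\mathcal R(f^\circ)+B.$$

For the last claim, use $\Xi r^{1/5}\rho^{4/5}\le\eta\rho+\eta^{-4}\Xi^5r$ and rescale $\eta$. $\square$

**Proof of Theorem 1.** OWL is (5) with $\hat D(g,f)=P_n\{\Gamma_h(g)-\Gamma_h(f)\}$. Let $H=\log_2M$ and $\delta=H/n$. By Lemmas 1 and 2 and Bernstein's inequality, for each pair and each $t\ge1$,

$$\mathrm{err}(f,g)\le Ct\Big\{h^s(\rho/h^2)^{\min(\theta,1/2)}+(\delta/h)^{1/2}(\rho/h^2)^{\theta/2}+\delta/h\Big\}$$

with probability at least $1-2e^{-tH}$.

If $\beta<1$, then $r=h^{s+(s-2)\beta}$ and $\delta=h^{2s+1+(s-2)\beta}$. If $\beta>1$, then $r=h^{2s-2}$ and $\delta=h^{2s+1+(2s-4)(1-\theta)}$. In both cases, at $\rho=r$ the first two terms in braces equal $r$ and the third is at most $r$. The sum in braces is therefore at most $3r\max(1,\rho/r)^{1/2}$.

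There are at most $e^{2H}$ pairs. A union bound verifies the hypothesis of Lemma 3, with $\Pr(\Xi>Ct)\le2e^{2-t}$ for $t\ge2$. $\square$

**Proof of Theorem 2.** Let $\delta=H/n$ and $\delta_j=H_j/n$. The first entry in (2) gives

$$\delta_j\le\delta r^{-\nu/2}\le r^{(2s+1)/(2s-2)}\le r.\tag{6}$$

For $\pi>0$, define

$$\phi_j(\pi)\equiv\pi h^{s-1}\min(\epsilon_j,h),\qquad\text{where }h=(\delta_j/\pi)^{1/(2s+1)}.$$

This is the minimum of two increasing powers of $\pi$. Their exponents are $(s+2)/(2s+1)$ and $(s+1)/(2s+1)$, both below $4/5$. Also, $\phi_j(\delta_j)=\epsilon_j\delta_j$.

*One contrast.* Consider $\psi(T,u,u')$ in the $j$th summand of (4). By (3), $|u-u'|\le18\epsilon_j$ on $T$. Put $\hat\pi=\max(n_T/n,\delta_j)$ and $\bar\pi=\max\{P_0(T),\delta_j\}$. Let $\psi_n$ be the contrast with $P_n$ in place of the expectation. Fix $t\ge1$. Each probabilistic bound in this step fails with probability at most $2e^{-tH_j}$.

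Condition on the covariates. If $n_T>H_j$, then $\delta_j=\hat\pi h^{2s+1}$ for the bandwidth used. By Lemma 1 and Bernstein's inequality, the estimate $\hat\psi$ satisfies

$$|\hat\psi-\psi_n|\le Ct\min(\epsilon_j/h,1)\big\{\hat\pi h^s+(\hat\pi\delta_j/h)^{1/2}+\delta_j/h\big\}\le Ct\,\phi_j(\hat\pi).$$

If $n_T\le H_j$, the same conclusion follows from $|\psi_n|\le C\epsilon_j\delta_j$.

Unconditionally, Bernstein's inequality gives $\hat\pi\le Ct\bar\pi$ and

$$|\psi_n-\psi|\le Ct\,\epsilon_j(\bar\pi\delta_j)^{1/2}\le Ct\,\phi_j(\bar\pi).$$

Hence $|\hat\psi-\psi|\le Ct^2\phi_j(\bar\pi)$ with probability at least $1-6e^{-tH_j}$.

*All contrasts.* The $j$th summand is determined by $(f_{j-1},f_j,g_{j-1},g_j)$, so at most $3e^{4H_j}$ contrasts occur at that level. Let $\Xi_j$ be the largest of their ratios $|\hat\psi-\psi|/\phi_j(\bar\pi)$. A union bound gives $\mathbb E\,\Xi_j^5\le C$, uniformly in $j$.

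Without (C), and for $\nu=0$, we obtain $\mathrm{err}(f,g)\le3\sum_j\Xi_j\phi_j(1)$. Since $\sum_j\phi_j(1)\le C\delta^{s/(2s+1)}\log(2/\delta)$, Lemma 3 with $\eta=0$ proves the second claim.

Now assume (C), and let $\pi_j=\min\{1,(r/\epsilon_j^2)^\theta\}$. By (3) and Lemma 2, $P_0(T_j)\le C\pi_j\max(1,\rho/r)$. Using (6),

$$\mathrm{err}(f,g)\le C\max(1,\rho/r)^{4/5}\sum_{j\ge1}\Xi_j\{\phi_j(\pi_j)+\epsilon_jr\}.$$

By Minkowski's inequality and Lemma 3, it remains to show that $\sum_j\phi_j(\pi_j)\le Cr$.

*The sum.* If $\epsilon_j\le\sqrt r$, then (6) gives $\phi_j(\pi_j)\le\epsilon_j\sqrt r$. These terms sum to at most $2r$. There are no other terms if $\delta=1$, so suppose that $\delta<1$. For $\epsilon\ge\sqrt r$, set

$$\pi(\epsilon)=(r/\epsilon^2)^\theta,\qquad h(\epsilon)=\{\delta\epsilon^{-\nu}/\pi(\epsilon)\}^{1/(2s+1)},$$

$$u(\epsilon)=\epsilon\,\pi(\epsilon)h(\epsilon)^{s-1},\qquad v(\epsilon)=\pi(\epsilon)h(\epsilon)^s.$$

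The remaining terms equal $\min\{u(\epsilon_j),v(\epsilon_j)\}$. Both $u$ and $v$ are powers of $\epsilon$, with exponents depending only on $(s,\beta,\nu)$, and the exponent of $v$ is negative. By (6), $u(\sqrt r)\le r$, with equality exactly when the first entry attains the minimum in (2). If $\beta=\infty$, the exponent of $u$ is negative, and we are done.

If $\beta<\infty$, let $\epsilon_*=r^{1/\{s+(s-2)\beta\}}\ge\sqrt r$. Then $\pi(\epsilon_*)=\epsilon_*^{(s-2)\beta}$. Moreover $h(\epsilon_*)\le\epsilon_*$, with equality exactly when the second entry attains the minimum. Thus $u(\epsilon_*)\le r$ and $v(\epsilon_*)\le r$, with the same condition for equality.

Since the two entries differ, $u(\sqrt r)\neq u(\epsilon_*)$, so the exponent of $u$ is nonzero. The dyadic sums of $u$ over $[\sqrt r,\epsilon_*]$ and of $v$ over $[\epsilon_*,1]$ are therefore geometric, and both are at most $Cr$. $\square$

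**Notation for the lower bounds.** We take $Y$ to be Bernoulli and use the centered dose $z=a-1/2$. Fix a smooth $\chi$ that equals $z$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_h(z)=h\chi(z/h)$. For $h\le1$, the function $\chi_h$ satisfies (S) with constant $Ch^{1-s}$, and $\int\chi_h^2\le Ch^3$. Fix $c_1\in(0,1/2]$ with $2c_1\|\chi''\|_\infty\le1$.

All curves have the form $1/2+c_0q(z)$. The constant $c_0=c_0(s,L)$ is chosen so that they lie in $[1/4,3/4]$ and, except for one auxiliary perturbation, satisfy (S). Put $\tau_0=c_0/2$. If $q''\le-\kappa_0$, then $\kappa\ge\tau\kappa_0$. Hence (C) holds provided that $q''\le-1$ outside a set of probability at most $\kappa_0^\beta$, and $q''\le-\kappa_0$ on that set.

For Bernoulli means in $[1/4,3/4]$, the Kullback–Leibler (KL) divergence is at most a constant times their squared difference.

**Proof of Theorem 3.** Take either $(\kappa_0,\pi)=(1,1)$ or, if $\beta<\infty$, $(\kappa_0,\pi)=(h^{s-2},h^{(s-2)\beta})$. Let $\Delta=c_1h^{s-1}/\kappa_0\le c_1h$. Put mass $\pi/k$ on each of $k$ covariate values, with

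$$q_i(z)=\kappa_0\{-z^2+\sigma_i\Delta\chi_h(z)\},\qquad\sigma_i\in\{-1,1\}.$$

Put the remaining mass on one further value, with $q(z)=-z^2$. These distributions belong to $\mathcal P$, and $q_i$ peaks at $\sigma_i\Delta/2$.

In setting (i), take $k=\lfloor H\rfloor$ and let $\mathcal G$ consist of the $2^k$ optimal rules. In setting (ii), disjoint bumps of height $\Delta/2$ and width a large multiple of $\Delta^{1/\alpha}$ interpolate every sign pattern on $k\asymp\Delta^{-\nu}$ points within the Hölder ball. In both settings, $k\asymp H\Delta^{-\nu}$.

Changing one sign changes the law of the sample by a KL divergence of at most $Cn\pi h^{2s+1}/k$. If this is at most $1/2$, Pinsker's inequality shows that, under independent fair signs, any estimator misjudges each sign with probability at least $1/4$. A dose on the wrong side of $1/2$ loses at least $c_0\kappa_0\Delta^2/8$. The average regret is then at least $c\pi\kappa_0\Delta^2$.

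For the first choice, take $h=c(H/n)^{1/\{2s+1+(s-1)\nu\}}$, which gives regret of order $h^{2s-2}$. For the second, take $h=c(H/n)^{1/\{2s+1+(s-2)\beta+\nu\}}$, which gives regret of order $h^{s+(s-2)\beta}$. Use the choice that attains the minimum in (2). $\square$

We need two more lemmas for Theorem 4. On a set $\{u,v,w\}$ with $u<v<w$, let $\Omega$ be the antisymmetric matrix with $\Omega(u,v)=\Omega(v,w)=\Omega(w,u)=1$. A *triangle law* with parameter $\sigma\in[-1,1]$ is the distribution $(1+\sigma\Omega)/9$ on ordered pairs from this set. Both of its marginals are uniform.

**Lemma 4.** *Let $(U_i,U_i')$ be finitely many independent pairs having triangle laws with parameters at most $\sigma\in(0,1]$ in absolute value. Let $U^*$ be a copy of $U'$ that is independent of $U$. For any real functions $\Phi_1,\Phi_2$,*

$$\Pr\{\Phi_1(U)>\Phi_2(U')\}\le\Pr\{\Phi_1(U)>\Phi_2(U^*)\}+2\sqrt\sigma.$$

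*Proof.* The conditional expectation operator of each pair fixes constants, preserves mean zero, and has norm at most $\sigma$ on mean-zero functions. The tensor product has the same properties. This is the tensorization of maximal correlation (Witsenhausen 1975). Thus, for events $E$ and $E'$ determined by $U$ and $U'$ respectively,

$$\Pr(E\cap E')\le\Pr(E)\Pr(E')+\tfrac\sigma2\sqrt{\Pr(E)}.$$

Let $F(x)=\Pr\{\Phi_2(U')<x\}$ and $Q=\lceil1/\sigma\rceil$. Partition the values of $U$ into events $E_1,\dots,E_Q$ such that $(j-1)/Q\le F(\Phi_1(U))\le j/Q$ on $E_j$. For each nonempty $E_j$, let $x_j$ be the largest value of $\Phi_1$ on it. Then

$$\Pr\{\Phi_1(U)>\Phi_2(U')\}\le\sum_j\Pr\{E_j,\ \Phi_2(U')<x_j\}\le\mathbb EF(\Phi_1(U))+\frac1Q+\frac{\sigma\sqrt Q}2.$$

The first term on the right is $\Pr\{\Phi_1(U)>\Phi_2(U^*)\}$. The other two sum to at most $2\sqrt\sigma$. $\square$

**The construction for Theorem 4.** Fix an integer $1\le k\le n$, and let $h=c_2(k/n)^{\gamma_{\rm owl}/(2s-2)}$ for a small constant $c_2$. Let $J\ge1$ be the least integer such that $\Delta\equiv2^{-J}h\le c_1h^{s-1}$. Set

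$$\kappa_0=(\Delta/h)^{2/(1+\beta)},\qquad\omega=\Delta^2/(10h).$$

Note that $\Delta^2\asymp(k/n)^{\gamma_{\rm owl}}$.

Let $G$ be the grid of spacing $\Delta$ in $[-h/2,h/2]$, including both endpoints. For $0\le l\le J$, an *edge of level $l$* is the pair of endpoints of one of the $2^l$ dyadic subintervals of length $2^{-l}h$. Define

$$\omega_J=\omega,\qquad\omega_l=2^{-l-1}\omega\quad(0<l<J),\qquad\omega_0=\omega-\sum_{0<l<J}\omega_l\in[\omega/2,\omega].$$

We define a symmetric distribution $\mu$ on *types* $(b,b')\in G^2$. Each orientation of an edge of level $l\ge1$ has mass $\omega_l/(2^{-l}h)$. Each orientation of the edge of level $0$ has mass $\omega_0/(\kappa_0h)$. The total masses are $1/5$ at level $J$, at most $1/20$ over the intermediate levels, and at most $\kappa_0^\beta/5$ at level $0$. Spread the remaining mass, which exceeds $1/2$, uniformly over the diagonal. Then

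$$\mu(b,b')\ge\omega/(2h)\ \text{ on every edge},\qquad\mu(b,b)\ge2^{-J}/4.\tag{7}$$

The curve of type $(b,b')$ is given by

$$q_{b,b'}(z)=-\Big(z-\frac{b+b'}2\Big)^2+(b-b')\varphi_l(z),$$

multiplied by $\kappa_0$ if the level is $0$. Here $\varphi_l(z)=z$ for $l<J$ and $\varphi_J(z)=2\chi_h(z)-z$. The last term is absent on the diagonal.

Since $\Delta\le c_1h^{s-1}$, these curves satisfy (S). They have $q''\le-\kappa_0$ at level $0$ and $q''\le-1$ otherwise. Each peaks at $b$, because every $\varphi_l$ equals $z$ on $[-h,h]$. At level $J$, any grid dose other than $b$ loses at least $c_0\Delta^2$.

Let $X$ be uniform. Divide $[0,1]$ into $k$ blocks of $N$ equal cells, draw the types of the cells independently from $\mu$, and then draw the sample. For a given block, let $\mathbf B,\mathbf B'\in G^N$ list the first and second coordinates of its types.

**Lemma 5.** *Suppose that $c_2$ is small enough and $N\ge100n^2$. Let $\Phi:G^N\to\mathbb R$ depend measurably on the sample, on the types outside the given block, and on independent randomization. Then $\Pr\{\Phi(\mathbf B)>\Phi(\mathbf B')\}\le2/3$.*

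*Proof.* Within the given block, replace $\varphi_0$ by $z-2(\omega/\omega_0)\chi_h(z)$. The perturbed curves need not belong to the model. The KL divergence between the original and perturbed joint laws of the types and the sample is at most

$$C\frac nk\,\kappa_0^\beta\cdot\kappa_0^2h^2\cdot h^3\le C\frac nk\,h^{2s+1+(2s-4)/(1+\beta)}\le Cc_2^5.$$

Their total variation distance is therefore at most $1/20$ for small $c_2$. We work under the perturbed law, for which

$$\sum_{l=0}^J\omega_l\varphi_l(z)=0\qquad\text{for every }z.\tag{8}$$

With probability at least $0.99$, no cell contains two observations. Condition on such a sample, on the types outside the block, and on the randomization. Then $\Phi$ is fixed and the types in the block are independent. An empty cell has the symmetric law $\mu$.

For a cell containing an observation, the law of its type is proportional to $\mu$ times the Bernoulli likelihood. Call this unnormalized matrix $W$. Its symmetric part is at least $\mu/4$ entrywise. Its antisymmetric part is supported on the edges. On an edge of level $l$ with $b>b'$, it equals

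$$\tfrac12\{W(b,b')-W(b',b)\}=\pm c_0\omega_l\varphi_l(z)\equiv a_l,$$

where the sign depends only on the observed outcome. Let $S_l=a_0+\dots+a_l$ and $S_{-1}=0$. Then $|S_l|\le C\omega$, and $S_J=0$ by (8).

Each edge of level $l<J$ forms a triangle with its midpoint. Assign to this triangle the $3\times3$ matrix with entries $\lambda+S_l\Omega$, where $\lambda=\omega/(16h)=4^{-J}/160$. For small $c_2$, this is $9\lambda$ times a triangle law whose parameter has absolute value $|S_l|/\lambda\le Ch$.

On an edge of level $l$ with $b>b'$, the antisymmetric parts of these matrices sum to $S_l-S_{l-1}=a_l$. They therefore account for the whole antisymmetric part of $W$. Each edge lies in at most two triangles, and each grid point in at most $2J$. By (7), $2\lambda\le\mu/4$ on edges and $2J\lambda\le\mu/4$ on the diagonal. Subtracting all the triangle matrices from $W$ thus leaves a nonnegative symmetric matrix.

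The law of each type is therefore a mixture of a symmetric law and triangle laws with parameters at most $Ch$ in absolute value. Condition on the mixture components and on the types of the cells having a symmetric component. By Lemma 4, replacing the triangle laws by the products of their marginals lowers the probability of $\{\Phi(\mathbf B)>\Phi(\mathbf B')\}$ by at most $2\sqrt{Ch}\le1/20$.

Now average over the types of the symmetric cells again. After the replacement, all cells have independent symmetric laws. Hence $(\mathbf B,\mathbf B')$ is exchangeable and the probability is at most $1/2$. Adding the errors gives $1/2+1/20+1/20+1/100<2/3$. $\square$

**Proof of Theorem 4(a).** Take $k=\lfloor\log_2M\rfloor$. Let $\mathcal F$ consist of the at most $2^k$ rules that, in centered doses, follow either $\mathbf B$ or $\mathbf B'$ on each block. It contains $f_{\rm opt}$.

Call the array of types *regular* if the fraction of level-$0$ cells is at most $\kappa_0^\beta$ and each block has at least $N/10$ cells of level $J$. A regular array defines a distribution in $\mathcal P$. Take $N\ge100n^2$ so large that the array is regular with probability at least $9/10$.

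There are finitely many grid-valued rules that are constant on cells. Give them distinct numerical scores that represent the criterion. Fix a block. For $\mathbf b\in G^N$, let $\Phi(\mathbf b)$ be the highest score among the rules that equal $\mathbf b$ on this block and use one of the two library options on every other block. This function is of the kind allowed in Lemma 5.

The selected rule follows $\mathbf B'$ on the block whenever $\Phi(\mathbf B')\ge\Phi(\mathbf B)$. With probability at least $1/3-1/10$, this happens and the array is regular. The block then contributes at least $c_0\Delta^2/(10k)$ to the regret. Summing over the blocks,

$$\mathbb E\big[\mathcal R(\hat f_n)\,I\{\text{regular}\}\big]\ge c\Delta^2.$$

Some fixed regular array therefore has expected regret at least $c\Delta^2$. $\square$

**Proof of Theorem 4(b).** Take $k=1$ and $N=n^4$. We first construct a library that does not depend on the loss. Draw $D=N^5$ independent arrays $(\mathbf B^{(i)},\mathbf B'^{(i)})$, and let $\mathcal F$ consist of the resulting $2D$ rules. Since $\Delta^2\ge c/n$, we have $|G|^4\le Cn^2$ and $\kappa_0^\beta\ge c/n$. By Hoeffding's inequality and a union bound, the following hold simultaneously with probability tending to one.

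1. Every array is regular.
2. For every $i$, each of the other $2D-1$ rules differs from $\mathbf B^{(i)}$ on at least $N/20$ cells that have level $J$ in array $i$.
3. For any two distinct cells, the empirical distribution of their types over the $D$ arrays is within $1/N$ of $\mu\otimes\mu$ in total variation.

For the first property, each array fails with probability at most $2e^{-cn^2}$. For the second, the cells qualify independently, each with probability at least $1/15$. This is because level $J$ has probability $1/5$, and the diagonal part of $\mu$ makes an independently drawn dose avoid any given grid point with probability at least $1/3$. For the third, each of the $|G|^4$ frequencies errs by more than $N^{-2}$ with probability at most $2e^{-2N}$.

Fix arrays with these three properties. Under the distribution of array $i$, the rule $\mathbf B^{(i)}$ is optimal, and every other member of $\mathcal F$ has regret at least $c_0\Delta^2/20$.

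Now fix $\ell$. For an array, let $F$ be the distribution function of the loss of $\mathbf B'$ minus the loss of $\mathbf B$ at one observation from that array's distribution. It is the average of $N$ distribution functions, one for each cell, each depending only on that cell and its type. Let $\bar F$ be its mean under independent types.

Draw the array either with independent types or uniformly from our $D$ fixed arrays. In both cases $\mathbb E\{F(x)-\bar F(x)\}^2\le3/N$, using property 3 in the second case. The same holds for left limits. Apply these bounds at the $j/Q$ quantiles of $\bar F$, for $1\le j<Q=\lceil N^{1/3}\rceil$. Monotonicity gives

$$\mathbb E\|F-\bar F\|_\infty\le1/Q+\sqrt{6Q/N}\le CN^{-1/3}.$$

Replacing one summand at a time shows that the $n$-fold convolutions satisfy $\|F^{*n}-\bar F^{*n}\|_\infty\le n\|F-\bar F\|_\infty$. The probability that $\mathbf B'$ has empirical loss no larger than that of $\mathbf B$ is $\mathbb EF^{*n}(0)$. It therefore differs by at most $CnN^{-1/3}=o(1)$ between the two ways of drawing the array.

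For independent types, this probability is at least $1/3$, by Lemma 5 with $\Phi$ equal to the negative empirical loss. For large $n$, it is thus at least $1/4$ for one of the fixed arrays. Under that array, the estimator misses $f_{\rm opt}$ with probability at least $1/8$. Its expected regret is at least $c\Delta^2$, which is of order $n^{-\gamma_{\rm owl}}$. $\square$
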